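\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\flow}{\mathsf{flow}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\Drop}{\mathsf{Drop}}
\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\dol}{\mbox{\$}}

\title{The Size of Manna-Pnueli Normal Forms for B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent synthesis tools handle infinite-trace specifications by determinizing finite-word automata separately and playing a Manna-Pnueli objective on their product. We ask what it costs to bring a nondeterministic B\"uchi automaton with $n$ states into this form, that is, to write it as a Boolean combination of guarantee, safety, recurrence and persistence properties of finite-word automata. For nondeterministic components, the known bounds leave a gap between $\Omega(n\log n)$ and $2^{O(n\log n)}$. We show that the worst-case size is $2^{\Theta(n)}$. The upper bound is a new proof of McNaughton's theorem, based on minimum cuts. The lower bound holds over four letters, for any number of components, and for any Muller or Manna-Pnueli objective on their product. So no subexponential preprocessing reduces B\"uchi determinization to a round of powerset constructions. We also show that deterministic components with $(O(\log n))^n$ states each suffice if doubly exponentially many of them are allowed, whereas a single deterministic automaton needs $(\Omega(n))^n$ states.
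\end{abstract}

\section{Introduction}

This paper determines how large the finite-word automata in a Manna-Pnueli normal form must be when the property is given by a nondeterministic B\"uchi automaton (NBA).

Automata-based synthesis turns a specification into a deterministic automaton and then solves a game on it. On finite words, the powerset construction suffices. On infinite words, one needs Safra's construction or one of its descendants \cite{Safra,Piterman,Schewe}, whose states are trees of sets. These constructions are hard to implement symbolically, and they are essentially optimal. An NBA with $n$ states can require about $(1.65n)^n$ states under Rabin acceptance \cite{CZ}, and $\Omega((0.76n)^n)$ states even under Muller acceptance \cite{Yan}.

The logics LTL$_f$+ and PPLTL+ \cite{Aminof} offer another route, built on the hierarchy of Manna and Pnueli \cite{MP}. A specification is a Boolean combination of statements that some, all, infinitely many, or almost all prefixes have a finite-trace property. Hausmann et al.\ \cite{Hausmann} turned this into a working solver. Each finite-trace property is determinized separately, the game arena is the product of the results, and everything that concerns infinity is left to an Emerson-Lei or Manna-Pnueli objective. A translation from LTL is now available as well \cite{Weinhuber}.

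Does this architecture solve the determinization problem, or does it depend on a convenient input language? By McNaughton's theorem, every NBA has a normal form of the required kind \cite{McNaughton,Thomas}, so the question is one of size. Reading the components off a deterministic parity automaton gives size $2^{O(n\log n)}$. The lower bounds above constrain only the product arena. Since the powerset construction is exponential, they force no more than $\Omega(n\log n)$ states in total on nondeterministic components. They leave room for a polynomial preprocessing step after which powerset constructions do all the work of Safra's construction. We show that no such step exists.

Must the components then be as large as Safra's automaton? They need not be. For nondeterministic components we remove the logarithm from the exponent, which matches the lower bound. For deterministic components we replace it by $\log\log n$, at the price of using many components.

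We prove the following results.
\begin{itemize}
\item Every NBA with $n$ states is equivalent to a disjunction of $n$ conjunctions of one recurrence and one persistence property, given by nondeterministic finite automata (NFAs) with $O(n\cdot 12^n)$ states (Theorem~\ref{thm:cuts}).
\item There is an NBA with $5n+O(1)$ states that distinguishes two ultimately periodic words which no product of powerset automata of NFAs with fewer than $2^{n/2}$ states distinguishes, under any Muller or Manna-Pnueli objective (Theorem~\ref{thm:lower}).
\item Hence the worst-case size of the normal form is $2^{\Theta(n)}$ (Corollary~\ref{cor:tight}).
\item Every NBA with $n$ states has a normal form with $2^{2^{O(n)}}$ deterministic components, each with $(O(\log n))^n$ states (Theorem~\ref{thm:bisect}).
\end{itemize}
These results concern the components. They do not give a smaller product arena or a faster synthesis algorithm.

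The closest earlier lower bounds are those of Michel \cite{Michel}, L\"oding \cite{Loding}, Yan \cite{Yan}, and Colcombet and Zdanowski \cite{CZ}, all for a single automaton. Other decompositions have also been studied, such as intersections of smaller deterministic finite automata \cite{KM} and chains of co-B\"uchi automata \cite{Ehlers}. Our proofs borrow several ideas. Merging runs and breakpoints go back to \cite{McNaughton,MH,CY}. Letting each starting position contribute only its first completion is used in \cite{Weinhuber}. The lower bound combines the usual fooling argument for complementing NFAs \cite{SS} with a two-state version of Michel's cycle language. The counting argument in Lemma~\ref{lem:splitter} is in the style of universal traversal sequences \cite{AKLLR}. To our knowledge, the use of minimum cuts and the bisection of Section~\ref{sec:bisect} are new in this setting. Full proofs of the lemmas are in the supplement.

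\section{Preliminaries}

\paragraph{B\"uchi automata and run graphs.}
A transition system consists of an alphabet $\Sigma$, a finite set $Q$ of states, a set $I\subseteq Q$ of initial states, and a transition function $\delta:Q\times\Sigma\to 2^Q$, which we extend to sets of states. With a set $F\subseteq Q$ it forms an NFA or an NBA. An NFA accepts a finite word if some run ends in $F$. An NBA accepts an infinite word if some run visits $F$ infinitely often. A deterministic NFA is a DFA. Logarithms are binary.

Fix an NBA $\B$ and a word $w=w_0w_1\cdots$. The \emph{run graph} has vertex set $Q\times\mathbb{N}$, and an edge from $(q,t)$ to $(q',t+1)$ whenever $q'\in\delta(q,w_t)$. \emph{Level} $t$ is $Q\times\{t\}$. An edge is \emph{marked} if $q'\in F$, and a path is marked if it contains a marked edge. A vertex is \emph{accessible} if it is reachable from $I\times\{0\}$. Inaccessible vertices remain part of the graph. So $\B$ accepts $w$ if and only if some infinite path starts at an accessible vertex and has infinitely many marked edges.

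\paragraph{Manna-Pnueli specifications.}
For a language $T$ of finite words, $\exists T$, $\forall T$, $\forall\exists T$ and $\exists\forall T$ are the sets of infinite words with some, all, infinitely many, and all but finitely many nonempty prefixes in $T$, respectively. We take the grammar of LTL$_f$+ and put automata in place of the finite-trace formulas.

\begin{definition}
A \emph{Manna-Pnueli (MP) specification} is a Boolean combination of atoms $\mathbb{Q}\,L(N)$, where $\mathbb{Q}\in\{\exists,\forall,\forall\exists,\exists\forall\}$ and $N$ is an NFA. The automata $N$ are its \emph{components}. Its \emph{size} is the number of connectives plus the total number of states in its atoms.
\end{definition}

An MP specification equivalent to $\B$ is a \emph{normal form} of $\B$. Note that $\neg\forall\exists T$ is the persistence property $\exists\forall(\Sigma^*\setminus T)$.

\paragraph{Powerset arenas.}
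The \emph{powerset arena} of NFAs $N_1,\dots,N_r$ is the product of their powerset automata. After a word $u$, its state lists the set of states that each $N_i$ can reach on $u$. Two infinite words \emph{look alike} in the arena if their runs take the same set of transitions, and take the same set of transitions infinitely often.

No Muller, Emerson-Lei or Manna-Pnueli objective on the states or transitions of an arena distinguishes words that look alike. In particular, an MP specification does not distinguish words that look alike in the powerset arena of its components.

\section{Normal Forms via Minimum Cuts}\label{sec:cuts}

Fix an NBA $\B$ with $n$ states and a word $w$. The normal form measures how many disjoint infinite paths the run graph has. Once this number is known, a finite part of the graph can certify that a vertex lies on one of them.

For $s\le t$, let $\flow(s,t)$ be the largest number of vertex-disjoint paths from level $s$ to level $t$. We have $\flow(s,s)=n$, and $\flow(s,t)$ does not increase with $t$. An \emph{$(s,t)$-cut} is a set of vertices on levels $s,\dots,t$ that meets every path from level $s$ to level $t$. By Menger's theorem \cite{Menger}, the smallest size of an $(s,t)$-cut is $\flow(s,t)$.

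The \emph{width} $\kappa$ of $w$ is the largest number of vertex-disjoint infinite paths, with arbitrary starting levels. Clearly $\kappa\le n$. For $0\le k\le n$, let $m_k(s)$ be the least $m\ge s$ with $\flow(s,m)\le k$, if there is one.

\paragraph{Step 1.} For $1\le k\le n$, the prefix of $w$ of length $t$ belongs to $\Drop_k$ if $t=m_{k-1}(s)$ for some $s$.

\begin{lemma}\label{lem:width}
We have $\kappa\ge k$ if and only if $w\notin\forall\exists\Drop_k$. If $\kappa<k$, then $m_{k-1}(s)$ exists for every $s$.
\end{lemma}

\paragraph{Step 2.} A vertex $z$ \emph{renews at} a later level $t$ if every vertex on level $t$ that is reachable from $z$ is reachable from $z$ by a marked path. For $1\le k\le n$, the prefix of length $t$ belongs to $\Hit_k$ if there are $s$, $Z$ and $z$ such that
\begin{itemize}
\item[(i)] $m=m_k(s)$ exists and $Z$ is an $(s,m)$-cut with $|Z|\le k$;
\item[(ii)] $z\in Z$ is accessible;
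\item[(iii)] $t$ is the least level with $t\ge m$ at which $z$ renews.
\end{itemize}
Membership in $\Drop_k$ and $\Hit_k$ depends only on the prefix, so both are languages of finite words.

\begin{lemma}\label{lem:hit}
\begin{itemize}
\item[(a)] If $\kappa\ge k$ and $w\in\forall\exists\Hit_k$, then $\B$ accepts $w$.
\item[(b)] If $\B$ accepts $w$, then $\kappa\ge1$ and $w\in\forall\exists\Hit_\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}[Sketch]
Fix $k$ disjoint infinite paths. A late cut of size at most $k$ has exactly one vertex on each of them, and no other vertices. For (a), each renewal therefore reroutes one of these paths through a marked edge. For (b), an accepting run meets one of $\kappa$ disjoint paths infinitely often, and every sufficiently late vertex of that path renews.
\end{proof}

\begin{lemma}\label{lem:nfa}
The languages $\Drop_k$ and $\Hit_k$ are accepted by NFAs with at most $(n4^n+2)(3^n+n)$ states.
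\end{lemma}

\begin{proof}[Sketch]
Disjoint paths certify that the flow is large, and a cut certifies that it is small. Either certificate can be guessed level by level while storing one set of states.
\end{proof}

\paragraph{Step 3.} Put
\[
\Psi_\B=\bigvee_{k=1}^{n}\bigl(\forall\exists\Hit_k\land\neg\forall\exists\Drop_k\bigr).
\]

\begin{theorem}\label{thm:cuts}
For every NBA $\B$ with $n$ states, $\Psi_\B$ is a normal form of $\B$. It has $2n$ components with $O(n\cdot12^n)$ states each.
\end{theorem}

\begin{proof}
If $w$ satisfies the $k$th disjunct, then $\kappa\ge k$ by Lemma~\ref{lem:width}, so $\B$ accepts $w$ by Lemma~\ref{lem:hit}(a). If $\B$ accepts $w$, then $w$ satisfies the disjunct with $k=\kappa$, by Lemmas~\ref{lem:width} and~\ref{lem:hit}(b). The size bound is Lemma~\ref{lem:nfa}.
\end{proof}

\begin{example}
Let $\B$ have an initial state $p$ and an accepting state $q$. The letter $a$ leads from $p$ to $p$ and $q$, and from $q$ to $q$. The letter $b$ leads only from $p$ to $p$. The flow falls from $2$ to $1$ at the first $b$, so $\Drop_2=\Sigma^*b$. A cut of size one lies on the path through $p$, whose vertices never renew, so $\Hit_1=\emptyset$. Finally, $\Hit_2=\Sigma^*a\Sigma$. Thus $\Psi_\B$ is equivalent to $\forall\exists(\Sigma^*a\Sigma)\land\neg\forall\exists(\Sigma^*b)$, which says that $b$ occurs finitely often.
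\end{example}

\begin{remark}
Determinizing the components proves McNaughton's theorem, with a Rabin condition of $n$ pairs. The proof uses neither Safra trees nor Ramsey's theorem. Moreover, $\neg\Psi_\B$ is an MP specification of size $2^{O(n)}$ for the complement of $\B$, although an NBA for the complement can require $2^{\Omega(n\log n)}$ states \cite{Michel}.
\end{remark}

\section{Limits of the Powerset Construction}\label{sec:lower}

We now show that exponential components are necessary. The reason is that powerset constructions are monotone: more paths in an NFA can only give larger sets of states. We encode truth values so that small NFAs are forced to treat them monotonically, and then give a language that monotone automata cannot recognize.

Fix $n\ge1$ and the alphabet $\{0,1,\#,\dol\}$. A transition system is \emph{small} if it has fewer than $2^{n/2}$ states. Up to renaming, there are finitely many small systems.

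Write $v\preceq v'$ if, in every small system, any two states joined by a path labelled $v$ are also joined by a path labelled $v'$. Write $v\approx v'$ if $v\preceq v'$ and $v'\preceq v$. Both relations are compatible with concatenation, and $\approx$ has finitely many classes. Choose $d\ge2$ such that $v^dv^d\approx v^d$ for all words $v$.

Every finite semigroup $S$ contains an idempotent $e$ such that $eSe$ is a group with identity $e$; any idempotent of the minimal ideal will do \cite{Pin}. So every nonempty set $S$ of words that is closed under concatenation contains a word $e$ with
\begin{equation}\label{eq:base}
ee\approx e\qquad\text{and}\qquad (eve)^d\approx e\quad\text{for all }v\in S.
\end{equation}
We call such a word a \emph{base} of $S$.

\paragraph{Step 1.} A \emph{block} is a word in $\{0,1\}^*\#$. It is \emph{good} if it contains two letters $1$ at distance exactly $n$. A \emph{field} is a nonempty sequence of blocks. It is \emph{true} if all its blocks are good, and \emph{false} otherwise.

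\begin{lemma}\label{lem:order}
There are a false field $x$ and a true field $y$ with $x\preceq y$.
\end{lemma}

\begin{proof}[Sketch]
There is a bad block $f$ such that any two paths on $f$ in a small system can be replaced by two paths on one common good block. Take $y$ to be a base of the true fields, and $x=(yfy)^d$. Controlling two paths at once is enough to pump any path on $x$ into a path on $y$.
\end{proof}

\paragraph{Step 2.} A \emph{packet} is a word $\alpha\dol\beta\dol\gamma\dol$, where $\alpha,\beta,\gamma$ are fields. The NBA $\B_n$ has two main states $p_1,p_2$, both initial. On a packet, it moves
\begin{itemize}
\item from $p_i$ to $p_i$ if $\alpha$ is true, for $i=1,2$;
\item from $p_i$ to $p_{3-i}$ if $\beta$ is true, for $i=1,2$;
\item from $p_1$ to $p_2$ through accepting states if $\gamma$ is true.
\end{itemize}
Each of these five moves has its own branch of states. A branch skips two of the fields. In each block of the remaining field, it guesses a letter $1$, counts $n$ positions, and checks that it sees $1$ again. The accepting states are those of the fifth branch. So $\B_n$ has $5n+O(1)$ states.

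With $x,y$ from Lemma~\ref{lem:order}, define the packets
\[
\iota=y\dol x\dol x\dol,\qquad \sigma=x\dol y\dol x\dol,\qquad \tau=y\dol y\dol x\dol,\qquad \mu=y\dol x\dol y\dol .
\]
In $\B_n$, the packet $\iota$ fixes the main states, $\sigma$ swaps them, and $\tau$ allows both. The packet $\mu$ fixes them and also allows the accepting move from $p_1$ to $p_2$. In small systems,
\begin{equation}\label{eq:mono}
\iota\preceq\tau,\qquad \sigma\preceq\tau,\qquad \iota\preceq\mu .
\end{equation}

\paragraph{Step 3.} Let $e$ be a base of $\{\iota,\sigma\}^+$. Replacing $e$ by $ee$, we may assume that it contains an even number of packets $\sigma$. For $c\in\{\iota,\sigma,\tau,\mu\}$, put
\[
\hat c=ece\,(e\iota e)^{d-1}.
\]
In $\B_n$, the word $\hat c$ allows the same moves between main states as $c$ does. In small systems, the inequalities (\ref{eq:mono}) also hold for the words $\hat c$, and (\ref{eq:base}) gives $\hat\iota\approx e$ and $\hat\sigma^d\approx e$.

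\begin{theorem}\label{thm:lower}
For every $n\ge1$, there are an ultimately periodic word accepted by $\B_n$ and an ultimately periodic word rejected by $\B_n$ that look alike in the powerset arena of any collection of NFAs with fewer than $2^{n/2}$ states each.
\end{theorem}

\begin{proof}
It suffices to treat the powerset arena of all small systems. Its states are tuples of sets, ordered by componentwise inclusion. Write $Xv$ for the state reached from $X$ on $v$. The map $X\mapsto Xv$ is monotone, and $v\preceq v'$ implies $Xv\subseteq Xv'$.

Suppose that $X$ is reached on a word ending in $e$. Then $X\hat\iota=Xe=X$, so $X\subseteq X\hat\tau$ and $X\subseteq X\hat\mu$. The words $\hat\tau$ and $\hat\mu$ again end in $e$. We read $e$, and then keep reading $\hat\tau$ or $\hat\mu$ as long as one of them strictly enlarges the state. This process ends, so some $u\in e\{\hat\tau,\hat\mu\}^*$ leads to a state $X$ with
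\[
X\hat\tau=X\hat\mu=X .
\]
Now $X\hat\sigma\subseteq X\hat\tau=X$, and monotonicity yields
\[
X\supseteq X\hat\sigma\supseteq X\hat\sigma^2\supseteq\dots\supseteq X\hat\sigma^d=Xe=X .
\]
Hence both $\hat\mu$ and $\hat\sigma$ label loops at $X$, and the words
\[
u(\hat\mu\hat\sigma)^\omega\qquad\text{and}\qquad u(\hat\mu\hat\sigma\hat\sigma)^\omega
\]
look alike.

The automaton $\B_n$ accepts the first word. It can be in $p_1$ after $u$. It then repeatedly takes the accepting move to $p_2$ on $\hat\mu$ and returns to $p_1$ on $\hat\sigma$. It rejects the second word. There, each period allows only staying in the same main state or moving from $p_1$ to $p_2$, and only the latter visits accepting states.
\end{proof}

\begin{corollary}\label{cor:tight}
The worst-case size of a smallest normal form of an NBA with $n$ states is $2^{\Theta(n)}$. The upper bound holds over every alphabet. The lower bound holds over four letters, and already for the largest component.
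\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lower}, every normal form of $\B_n$ has a component with at least $2^{n/2}$ states, and $\B_n$ has $5n+O(1)$ states. The upper bound is Theorem~\ref{thm:cuts}.
\end{proof}

\section{Deterministic Normal Forms via Bisection}\label{sec:bisect}

Determinizing the components of $\Psi_\B$ by the powerset construction gives only a doubly exponential bound. We now build DFAs directly. Where Safra's construction maintains up to $n$ sets, each of our DFAs maintains $O(\log n)$ nested sets and performs a binary search for an accepting run.

Fix $\B$ with $n\ge2$ states, a linear order on $Q$, and a word $w$. A \emph{region} is a sequence $R=(R_t)_{t\ge0}$ of subsets of $Q$. Set operations on regions are pointwise. An infinite path \emph{stays in} $R$ if almost all of its vertices $(q,t)$ have $q\in R_t$. The \emph{weight} of $R$ is
\[
\wt(R)=\liminf_{t\to\infty}|R_t| .
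\]
For disjoint regions we have $\wt(R\cup R')\ge\wt(R)+\wt(R')$.

A region $C\subseteq R$ is an \emph{orbit in} $R$ if $C_{t+1}=\delta(C_t,w_t)\cap R_{t+1}$ for almost all $t$. We call $R$ \emph{fed} if it is an orbit in itself. We call $R$ \emph{atomic} if no orbit $C$ in $R$ has both $\wt(C)\ge1$ and $\wt(R\setminus C)\ge1$.

\begin{lemma}\label{lem:orbit}
Let $C$ be an orbit in $R$.
\begin{itemize}
\item[(a)] A path that stays in $R$ stays in $C$ or in $R\setminus C$.
\item[(b)] Every orbit in $C$ is an orbit in $R$. If $Y$ is an orbit in $R\setminus C$, then $C\cup Y$ is an orbit in $R$.
\item[(c)] If $R$ is fed, then so are $C$ and $R\setminus C$.
\end{itemize}
\end{lemma}

\paragraph{Step 1.} A \emph{splitter} reads $w$ together with an input region $R$, and searches for an orbit in $R$. Its parameters are
\begin{itemize}
\item a \emph{capacity} $W\in\{1,\dots,n\}$ and thresholds $a,b\in\{0,\dots,n\}$;
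\item a list $g_0,\dots,g_{T-1}$ of subsets of $\{1,\dots,W\}$, where $T=4n2^W$;
\item a \emph{side}, which says whether its output region is $C$ or $R\setminus C$.
\end{itemize}
It stores a set $C$, a flag, and a counter $c$ modulo $T$. Initially, $C=\emptyset$, the flag is down, and $c=0$. On reading $w_t$, it does the following.
\begin{enumerate}
\item Replace $C$ by $\delta(C,w_t)\cap R_{t+1}$.
\item If $|C|<a$ or $|R_{t+1}\setminus C|<b$, raise the flag.
\item If the flag is up, signal an \emph{alarm}. If moreover $|R_{t+1}|\le W$, make a \emph{guess}: let $C$ consist of the elements of $R_{t+1}$ whose rank in $R_{t+1}$ belongs to $g_c$, increment $c$, and lower the flag.
\end{enumerate}
The splitter \emph{settles} if it signals finitely many alarms. In that case, its sets $C$ form an orbit in $R$ with $\wt(C)\ge a$ and $\wt(R\setminus C)\ge b$.

\begin{lemma}\label{lem:splitter}
Suppose that $\wt(R)\le W$ and that some orbit $C^*$ in $R$ has $\wt(C^*)\ge a$ and $\wt(R\setminus C^*)\ge b$. Then the splitter settles for some list $g$.
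\end{lemma}

\begin{proof}[Sketch]
At every late guess, one of the $2^W$ options selects $C^*$. An arbitrarily long prefix of $w$ can affect the later guesses only through the stored set, the flag and a rotation of the list. These have too few values to defeat all lists.
\end{proof}

\paragraph{Step 2.} We connect splitters in series, so that the output region of each is the input region of the next. A splitter can enforce only lower bounds on weights. To obtain upper bounds, we choose its thresholds as large as possible.

\begin{lemma}\label{lem:halve}
Let $R$ be fed, let $1\le\wt(R)\le W\le n$, and let $\rho$ be a path that stays in $R$. There is a series of at most three splitters of capacity $W$, all of which settle on input $R$, whose output $R'$ has the following properties. It is fed, $\rho$ stays in it, and either $\wt(R')\le\lfloor W/2\rfloor$ or $R'$ is atomic.
\end{lemma}

\paragraph{Step 3.} A \emph{monitor} for a region $Z$ stores a set $M$, initially empty. On reading $w_t$, it replaces $M$ by
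\[
\bigl(\delta(M,w_t)\cup(\delta(Z_t,w_t)\cap F)\bigr)\cap Z_{t+1}.
\]
If the result equals $Z_{t+1}$ and is nonempty, it signals a \emph{breakpoint} and empties $M$.

\begin{lemma}\label{lem:monitor}
Let $Z$ be a fed region of accessible vertices. If the monitor signals infinitely many breakpoints, then $\B$ accepts $w$. Conversely, if $Z$ is atomic and an accepting run stays in $Z$, then the monitor signals infinitely many breakpoints.
\end{lemma}

A \emph{search automaton} consists of three parts: the powerset automaton of $\B$, which outputs the region $R^0$ of accessible vertices; a series of $\ell\le3\lfloor\log n\rfloor+3$ splitters with total capacity at most $6n$, which starts from $R^0$; and a monitor for the last region. It is deterministic. For a search automaton $D$, let $\mathsf{Alarm}_D$ contain the finite words on whose last letter some splitter signals an alarm. Define $\mathsf{Break}_D$ likewise for breakpoints.

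\begin{theorem}\label{thm:bisect}
Every NBA $\B$ with $n\ge2$ states is equivalent to
\[
\bigvee_{D}\bigl(\forall\exists\mathsf{Break}_D\land\neg\forall\exists\mathsf{Alarm}_D\bigr),
\]
where $D$ ranges over the $2^{2^{O(n)}}$ search automata of $\B$. All components are DFAs with $(O(\log n))^n$ states.
\end{theorem}

\begin{proof}
Suppose that $w$ satisfies the disjunct for $D$. All splitters of $D$ settle, and $R^0$ is fed. So the last region is fed by Lemma~\ref{lem:orbit}(c), and $\B$ accepts $w$ by Lemma~\ref{lem:monitor}.

Conversely, let $\rho$ be an accepting run on $w$. It stays in $R^0$. We apply Lemma~\ref{lem:halve} with $W=n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$ until we obtain an atomic region. Appending a splitter does not change the behaviour of the earlier ones. A region in which $\rho$ stays has weight at least $1$, so the process ends at the latest with $W=1$. It uses at most $3\lfloor\log n\rfloor+3$ splitters, with total capacity at most $6n$. By Lemma~\ref{lem:monitor}, the resulting search automaton signals infinitely many breakpoints.

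It remains to count. The current values of the regions and of $M$ form a chain $R^0_t\supseteq\dots\supseteq R^\ell_t\supseteq M$, which also determines the sets stored by the splitters. There are at most $(\ell+3)^n$ such chains. The flags and counters take at most $(8n)^\ell2^{6n}$ values, and two further bits record the signals. This gives at most
\[
4\,(8n)^\ell\,\bigl(64(\ell+3)\bigr)^n=(O(\log n))^n
\]
states. The parameters of a search automaton can be written with $2^{O(n)}$ bits, which bounds the number of disjuncts.
\end{proof}

\begin{corollary}\label{cor:separate}
Any two infinite words that are distinguished by an NBA with $n\ge2$ states are distinguished by a deterministic B\"uchi automaton with $(O(\log n))^n$ states. In the worst case, $2^{\Omega(n)}$ states are necessary, even with Muller acceptance.
\end{corollary}

\begin{proof}
The two words differ on some atom of the normal form in Theorem~\ref{thm:bisect}, and each atom is a deterministic B\"uchi automaton. The lower bound follows from Theorem~\ref{thm:lower}, because a deterministic automaton is its own powerset automaton.
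\end{proof}

\section{Discussion}

We have shown that normal forms of B\"uchi automata with nondeterministic components have worst-case size $2^{\Theta(n)}$. Finite-word determinization followed by a Manna-Pnueli objective therefore cannot replace B\"uchi determinization without an exponential step beforehand. On the other hand, the factorial cost of determinization need not appear in any single component, even a deterministic one.

For deterministic components our bounds do not match. The largest component needs between $2^{\Omega(n)}$ and $2^{O(n\log\log n)}$ states in the worst case. Theorem~\ref{thm:bisect} also gives no useful bound on their total size.

Theorem~\ref{thm:lower} has two restrictions. It concerns one round of powerset constructions, and does not cover components that read the states of other components. Also, the language of $\B_n$ counts swaps modulo two, so the theorem does not apply to specifications written in LTL. We leave open whether the same bound holds for B\"uchi automata that define LTL properties.

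\section*{Supplement to ``Normal Forms via Minimum Cuts''}

\textbf{Full proof of Lemma~\ref{lem:width}}
\begin{proof}
Suppose that $\kappa\ge k$. Then there is $s_0$ such that $k$ disjoint infinite paths cross all levels from $s_0$ on. So $m_{k-1}(s)$ does not exist for $s\ge s_0$. Each smaller $s$ contributes at most one prefix to $\Drop_k$.

Suppose that $\kappa<k$, and fix $s$. If $\flow(s,t)\ge k$ for all $t$, then the $k$-tuples of disjoint paths from level $s$ to a common level, ordered by extension, form an infinite, finitely branching forest with finitely many roots. K\"onig's lemma then gives $k$ disjoint infinite paths, a contradiction. So $m_{k-1}(s)$ exists. It is larger than $s$, and $s$ was arbitrary, so infinitely many prefixes are in $\Drop_k$.
\end{proof}

\noindent\textbf{Full proof of Lemma~\ref{lem:hit}}
\begin{proof}
(a) Fix $k$ disjoint infinite paths that cross all levels from $s_0$ on. For fixed $s$, there are finitely many choices of $Z$ and $z$, and each determines at most one $t$. So the prefixes in $\Hit_k$ have witnesses $(s,Z,z,t)$ with arbitrarily large $s$.

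If $s\ge s_0$, then $Z$ meets each of the $k$ paths. Since $|Z|\le k$, every vertex of $Z$ lies on one of them. Hence there are one path $P$ and witnesses $(s_i,Z_i,z_i,t_i)$ for $i\ge1$ such that $z_i$ lies on $P$ and $s_{i+1}\ge t_i$.

The vertex of $P$ on level $t_i$ is reachable from $z_i$, and $z_i$ renews at $t_i$. So this vertex is reachable from $z_i$ by a marked path, and from there $P$ leads to $z_{i+1}$. Concatenating these paths gives a path from the accessible vertex $z_1$ with infinitely many marked edges.

(b) Let $\rho$ be an accepting run, so $\kappa\ge1$. Fix $\kappa$ disjoint infinite paths. One of them, say $P$, meets $\rho$ infinitely often, since otherwise a tail of $\rho$ would be a further disjoint path. In particular, all sufficiently late vertices of $P$ are accessible.

For $z$ on $P$ and a later level $t$, let $X^z_t$ be the set of vertices on level $t$ that are reachable from $z$. This set is nonempty. If $z'$ comes after $z$ on $P$, then $X^{z'}_t\subseteq X^z_t$, and equality at one level persists at all later levels. Say that $z$ and $z'$ \emph{merge} if equality is eventually reached. Merging is an equivalence relation.

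There cannot be $n+1$ vertices in order along $P$ of which no two consecutive ones merge. Their sets on a late level would be $n+1$ strictly nested nonempty subsets of an $n$-element set. So, from some point on, all vertices of $P$ merge.

Let $z$ be such a vertex. Follow $P$ from $z$ until it meets $\rho$. Then follow $\rho$ through a marked edge and on to a vertex $z'$ of $P$. For all large $t$ we have $X^z_t=X^{z'}_t$, so $z$ renews at $t$.

Finally, let $s$ be large. The level $m=m_\kappa(s)$ exists, by Lemma~\ref{lem:width} if $\kappa<n$, and with $m=s$ if $\kappa=n$. By Menger's theorem there is an $(s,m)$-cut $Z$ with $|Z|\le\kappa$. It contains a vertex $z$ of $P$. This vertex is accessible and renews at all large levels, so a prefix of length at least $s$ is in $\Hit_\kappa$. As $s$ can be arbitrarily large, $w\in\forall\exists\Hit_\kappa$.
\end{proof}

\noindent\textbf{Full proof of Lemma~\ref{lem:nfa}}
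\begin{proof}
We first describe a \emph{checker} for $0\le k<n$. It has a waiting state, a state $\mathsf{done}$, and states $(V,U,c)$ with $V,U\subseteq Q$, $|V|=k+1$ and $0\le c\le k$. This makes at most $n4^n+2$ states. Choices that concern a level are made on the transition entering that level, or in the choice of the initial state.

The checker waits until some level $s$. There it chooses $V$ and a set $Z_s\subseteq Q$ with $|Z_s|\le k$, and moves to $(V,Q\setminus Z_s,|Z_s|)$. From $(V,U,c)$, on reading $w_t$, it chooses $Z_{t+1}\subseteq Q$ with $c+|Z_{t+1}|\le k$ and computes $U'=\delta(U,w_t)\setminus Z_{t+1}$. It then has two options.
\begin{itemize}
\item It chooses $V'$ such that some bijection from $V$ to $V'$ follows $w_t$-transitions, and moves to $(V',U',c+|Z_{t+1}|)$.
\item If $U'=\emptyset$, it may move to $\mathsf{done}$.
\end{itemize}
Let $Z=\bigcup_t Z_t\times\{t\}$. The set $U$ holds the endpoints of the paths from level $s$ that avoid $Z$, and the sets $V$ describe $k+1$ disjoint paths. So, for given $s$ and $Z$, the checker can enter $\mathsf{done}$ at level $m$ if and only if $\flow(s,m-1)>k$ and $Z$ is an $(s,m)$-cut with $|Z|\le k$. By Menger's theorem, a suitable $Z$ exists exactly when $m=m_k(s)$.

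For $k=n$, the checker moves to $\mathsf{done}$ at level $s$ itself, with $Z_s=Q$.

The checker for $k-1$ accepts $\Drop_k$ if we make $\mathsf{done}$ accepting and give it no outgoing transitions.

For $\Hit_k$, we use the checker for $k$, let it remain in $\mathsf{done}$, and run a second part in parallel. This part follows a run of $\B$ from an initial state. At some level where the current vertex of that run is put into $Z$, it selects this vertex as $z$. From then on it stores the set $X$ of states reachable from $z$, and the subset $X^+$ of those reachable by a marked path. The update on a letter $a$ is
\[
(X,X^+)\mapsto\bigl(\delta(X,a),\ \delta(X^+,a)\cup(\delta(X,a)\cap F)\bigr).
\]
The second part has at most $n+3^n$ states. A combined state is accepting if the checker is in $\mathsf{done}$, $z$ has been selected, and $X=X^+$. Accepting states have no outgoing transitions, which enforces the minimality in condition (iii).
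\end{proof}

\section*{Supplement to ``Limits of the Powerset Construction''}

\textbf{Full proof of Lemma~\ref{lem:order}}
\begin{proof}
For $A\in\{0,1\}^n$, let $\bar A$ be its bitwise complement. Let $f$ be the concatenation of the words $A\bar A0^n$ over all $A$, followed by $\#$. This block is not good.

\emph{Claim.} In a transition system with fewer than $2^n$ states, any two states joined by a path on $f$ are also joined by a path on a good block.

Consider the $2^n$ positions between a word $A$ and its complement $\bar A$. The path is in the same state at two of them, say those for $A$ and for a later $A'$. Removing the loop between these positions gives a block with the factor $A\bar{A'}$. Traversing the loop twice gives a block with the factor $A'\bar A$. Since $A\ne A'$, one of these factors has two letters $1$ at distance $n$. This proves the claim.

Let $y$ be a base of the set of true fields, and let $x=(yfy)^d$. Then $x$ is a false field, and $xx\approx x$.

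Fix a small system, and write $p\xrightarrow{v}q$ if it has a path labelled $v$ from $p$ to $q$. Suppose that $p\xrightarrow{x}q$. Then $p\xrightarrow{x^j}q$ for all $j\ge1$. For large $j$, such a path repeats a state $r$ at two inner boundaries between copies of $x$. Since $x^i\approx x$ for all $i\ge1$, we obtain
\[
p\xrightarrow{x}r,\qquad r\xrightarrow{x}r,\qquad r\xrightarrow{x}q .
\]

The first two paths form a path from $(p,r)$ to $(r,r)$ in the product of the system with itself. This product has fewer than $2^n$ states. By the claim, we can replace each of the $d$ copies of $f$ in $x$ by a good block while keeping a path from $(p,r)$ to $(r,r)$. The resulting word has the form $x'=yvy$ for a true field $v$.

Thus $p\xrightarrow{x'}r$ and $r\xrightarrow{x'}r$, so $(x')^d$ labels a path from $p$ to $r$. By (\ref{eq:base}), $(x')^d\approx y$, and hence $p\xrightarrow{y}r$. The same argument applied to the last two paths gives $r\xrightarrow{y}q$. Since $yy\approx y$, we conclude that $p\xrightarrow{y}q$. The words $x$ and $y$ do not depend on the small system, so $x\preceq y$.
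\end{proof}

\section*{Supplement to ``Deterministic Normal Forms via Bisection''}

\textbf{Full proof of Lemma~\ref{lem:orbit}}
\begin{proof}
All statements below are for sufficiently large $t$.

(a) If the path is in $C$ at level $t$ and in $R$ at level $t+1$, then it is in $C$ at level $t+1$.

(b) Let $Y$ be an orbit in $C$. Since $Y_t\subseteq C_t$, we have $\delta(Y_t,w_t)\cap R_{t+1}\subseteq C_{t+1}$. Therefore
\[
Y_{t+1}=\delta(Y_t,w_t)\cap C_{t+1}=\delta(Y_t,w_t)\cap R_{t+1}.
\]
If $Y$ is an orbit in $R\setminus C$, then
\[
\delta(C_t\cup Y_t,w_t)\cap R_{t+1}=C_{t+1}\cup\bigl(\delta(Y_t,w_t)\cap R_{t+1}\bigr)=C_{t+1}\cup Y_{t+1}.
\]

(c) Every state in $C_{t+1}$ has a predecessor in $C_t$. Every state in $R_{t+1}\setminus C_{t+1}$ has a predecessor in $R_t$, and that predecessor cannot be in $C_t$.
\end{proof}

\noindent\textbf{Full proof of Lemma~\ref{lem:splitter}}
\begin{proof}
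Choose $t_0$ such that, for all $t\ge t_0$, the set $C^*_t$ satisfies the orbit equation, $|C^*_t|\ge a$, and $|R_t\setminus C^*_t|\ge b$. If a guess at a level $t>t_0$ selects $C^*_t$, then no further alarm occurs. At each such guess, at least one of the $2^W$ subsets of $\{1,\dots,W\}$ has this effect.

Fix a value of the stored set and of the flag at level $t_0$. There are at most $2^{n+1}$ such values. Consider running the splitter from there, using the entries of a list $h=(h_1,\dots,h_T)$ for its next $T$ guesses. Call $h$ \emph{bad} for this value if all $T$ guesses are made and each is followed by another alarm.

The level at which the $i$th guess is made depends only on $h_1,\dots,h_{i-1}$. So, once these entries are fixed, at most $2^W-1$ values of $h_i$ can occur in a bad list. Hence there are at most $(2^W-1)^T$ bad lists for each value.

Suppose that the splitter does not settle with the list $g$. Since $|R_t|\le W$ infinitely often, it makes infinitely many guesses. So one of the $T$ rotations of $g$ is bad for the value reached at level $t_0$. The fraction of lists $g$ with this property is at most
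\[
T\,2^{n+1}\,(1-2^{-W})^T\le 8n\,4^n\,\mathrm{e}^{-4n}<1 .
\]
So the splitter settles for some $g$.
\end{proof}

\noindent\textbf{Full proof of Lemma~\ref{lem:halve}}
\begin{proof}
Put $\theta=\lfloor W/2\rfloor+1$, and call a region \emph{light} if its weight is less than $\theta$. Since $2\theta>W$, at least one of any two disjoint subregions of $R$ is light. If $R$ is light, we use no splitter. So assume that $\wt(R)\ge\theta$.

Each splitter below has capacity $W$ and a list given by Lemma~\ref{lem:splitter}. The orbit that it finds does not depend on its side, so by Lemma~\ref{lem:orbit}(a) we can choose the side in which $\rho$ stays. All output regions are fed by Lemma~\ref{lem:orbit}(c).

\emph{First splitter.} Let $b=\theta$, and let $a$ be the largest weight of an orbit $C$ in $R$ with $\wt(R\setminus C)\ge\theta$. The empty orbit qualifies, so $a$ is defined. The splitter finds such an orbit $C$ with $\wt(C)=a$, and $C$ is light. If $\rho$ stays in $C$, we are done. Otherwise we continue with $R_1=R\setminus C$, which has weight at least $\theta$. We observe:
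\begin{equation}\label{eq:first}
\text{if $Y$ is an orbit in $R_1$ with $\wt(Y)\ge1$, then $R_1\setminus Y$ is light.}
\end{equation}
Indeed, $C\cup Y$ is an orbit in $R$ by Lemma~\ref{lem:orbit}(b). Its weight exceeds $a$, and its complement in $R$ is $R_1\setminus Y$.

\emph{Second splitter.} Let $a=\theta$, and let $b$ be the largest value of $\wt(R_1\setminus C')$ over the orbits $C'$ in $R_1$ with $\wt(C')\ge\theta$. Since $R_1$ is fed, it qualifies itself. The splitter finds such an orbit $C'$ with $\wt(R_1\setminus C')=b$, and $R_1\setminus C'$ is light. If $\rho$ stays in $R_1\setminus C'$, we are done. Otherwise we continue with $R_2=C'$. If $R_2$ is atomic, we are done as well.

\emph{Third splitter.} As $R_2$ is not atomic, a splitter with both thresholds equal to $1$ finds an orbit $Y$ in $R_2$ with $\wt(Y)\ge1$ and $\wt(R_2\setminus Y)\ge1$. By Lemma~\ref{lem:orbit}(b), $Y$ is an orbit in $R_1$. By (\ref{eq:first}), the region $R_2\setminus Y\subseteq R_1\setminus Y$ is light. Moreover,
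\[
\wt(R_1\setminus Y)\ge\wt(R_1\setminus R_2)+\wt(R_2\setminus Y)>b,
\]
where $b$ is the threshold of the second splitter. By the maximality of $b$, the orbit $Y$ is light too. So the output is light on either side.
\end{proof}

\noindent\textbf{Full proof of Lemma~\ref{lem:monitor}}
\begin{proof}
Suppose that there are infinitely many breakpoints. Let $t<t'$ be the levels of two consecutive late breakpoints. Every vertex of $Z$ on level $t'$ is reachable by a marked path from a vertex of $Z$ on one of the levels $t,\dots,t'-1$. Since $Z$ is fed, that vertex is reachable from $Z_t\times\{t\}$.

So every vertex of $Z$ at a late breakpoint is reachable by a marked path from a vertex of $Z$ at the preceding breakpoint. The sets $Z_t$ at breakpoints are finite and nonempty, and their vertices are accessible. K\"onig's lemma yields an accepting run.

Conversely, let $Z$ be atomic and let $\rho$ be an accepting run that stays in $Z$. Suppose that there are only finitely many breakpoints. Choose a marked edge of $\rho$ that comes after all of them and from which on $\rho$ is in $Z$. Let $Y$ be the orbit in $Z$ that starts with the target of this edge.

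The monitor never empties $M$ again, so $Y_t\subseteq M\subseteq Z_t$ at all later levels $t$. The run $\rho$ stays in $Y$, so $\wt(Y)\ge1$. As $Z$ is atomic, $\wt(Z\setminus Y)=0$. Hence $Y_t=Z_t\ne\emptyset$ at some later level, where the monitor signals a breakpoint. This is a contradiction.
\end{proof}

\end{document}
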